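\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Sine}{\mathsf{Sine}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks[2]
\title[Differential relations for Sine beta]{Differential relations and kernel formulas for $\Sine_\beta$ correlation functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
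\subjclass[2020]{60B20, 60G55, 12H05, 82B21}
\keywords{Sine beta process, fusion asymptotics, differential transcendence, Pfaffian processes, Selberg integral, Ward identities}
\begin{document}
\begin{abstract}
We determine the values of $\beta$ for which the correlation functions of the $\Sine_\beta$ process satisfy algebraic differential equations. If $\beta$ is irrational and $m\ge2$, the $m$-point function, regarded as a function of $m-1$ differences, satisfies none: its partial derivatives of all orders are algebraically independent. For $m\ge3$ it is therefore not a finite superposition of smooth functions of fewer than $m-1$ variables. If $\beta=2p/q$ is rational, every correlation function satisfies a linear system of finite rank, with equations of order at most $pq+p+q$. We also show that, when $\beta$ is not an integer, the correlation functions cannot all be polynomials in kernels with a bounded number of arguments, however irregular the kernels. In particular, $\Sine_\beta$ is neither determinantal nor Pfaffian for noninteger $\beta$. The obstructions come from the nonanalytic terms of fusion expansions.
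\end{abstract}
\maketitle

\section{Introduction and main results}
For $\beta=1,2,4$, one kernel in two variables generates every correlation function of the bulk log-gas. For other values it is generally assumed that nothing comparable exists. We prove strong forms of this statement, for noninteger $\beta$, by letting points collide.

Throughout, $\Sine_\beta$ has intensity $1/(2\pi)$, its correlation functions are $\rho_\beta^{(m)}$, and we write $h=\beta/2$ and $\Delta(x)=\prod_{i<j}(x_j-x_i)$. Assiotis and Najnudel \cite{AN} proved that
\begin{equation}\label{eq:G}
 \rho_\beta^{(m)}(x)=|\Delta(x)|^\beta G^{(m)}(x)
\end{equation}
with $G^{(m)}$ continuous and strictly positive on $\R^m$. Fang expanded $G^{(m)}(\varepsilon x)$ to second order for $m\beta>1$ \cite{F2} and to fourth order for $m\beta>3$ \cite{F4}, and found the leading correction for $m\beta\le1$ \cite{Fc}. The denominator of the fourth-order coefficient contains the factors $m\beta-3$ and $(2m+1)\beta-2$. They vanish when $1+m\beta=4$ and $2+(2m+1)\beta=4$, and these two exponents are the costs of drawing one or two further particles into the cluster. We use the whole sequence of such terms, with an arbitrary number of absorbed particles.

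Several exact results are known at special values. For even $\beta$, Forrester obtained integral formulas for all correlations \cite[Chapter 13]{For} and a method leading to a linear equation of order $\beta+1$ for the pair correlation \cite{For21}. For $\beta=6$ the pair correlation has an expression in Bessel functions \cite{QQYVV}. Integral formulas at rational $\beta$ go back to Ha \cite{Ha} and Okounkov \cite{Ok}. For general $\beta$, Qu and Valk\'o \cite{QV} characterized the pair correlation by an infinite differential system; see also \cite{LQVV}. Our first theorem shows that at irrational $\beta$ there is no finite algebraic equation for any correlation function, apart from those expressing translation invariance.

\begin{theorem}[Irrational $\beta$]\label{thm:main}
Let $\beta>0$ be irrational and $m\ge2$. The function
$f(x)=\rho_\beta^{(m)}(0,x_1,\ldots,x_{m-1})$ is real analytic in the region where $0,x_1,\ldots,x_{m-1}$ are distinct. If a polynomial $P$ with complex coefficients satisfies
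\[
 P\bigl(x,(\partial^\gamma f(x))_{|\gamma|\le r}\bigr)=0
\]
on a nonempty open subset of this region, then $P=0$.
\end{theorem}

This is much stronger than the absence of ordinary differential equations along lines. For example, a $4\times4$ determinant formed from any smooth kernel, however transcendental, satisfies an algebraic partial differential equation. The reason is a counting argument of Hilbert and Ostrowski \cite{Os}, which gives the following consequence.

\begin{corollary}[No closure]\label{cor:closure}
Let $\beta$ be irrational and $m\ge3$. On no nonempty open set is $f$ a finite composition of coordinates, sums, products, and $C^\infty$ functions of at most $m-2$ variables. In particular, $\rho_\beta^{(m)}$ is not a rational expression in correlation functions of lower order and their derivatives.
\end{corollary}
\begin{proof}
By the chain rule, the $\binom{r+m-1}{m-1}$ derivatives of order at most $r$ of such a composition are polynomials, with constant coefficients, in $O(r^{m-2})$ quantities. These are the coordinates and the derivatives of order at most $r$ of the constituent functions, evaluated at their arguments. For large $r$ the derivatives of the composition are therefore algebraically dependent. A correlation function of order less than $m$ depends on at most $m-2$ differences.
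\end{proof}

Rational values lie at the opposite extreme. On functions of $x_1,\ldots,x_m$ put
\begin{equation}\label{eq:L}
 \cL_1g=\partial_1g,\qquad
 \cL_kg=-\sum_{i=2}^m\partial_i\bigl((x_i-x_1)^{1-k}g\bigr)-\frac\beta8\,\delta_{k2}\,g
 \quad(k\ge2).
\end{equation}

\begin{theorem}[Rational $\beta$]\label{thm:rational}
Let $\beta=2p/q$ with $p,q$ positive integers. There are an integer $1\le\nu\le pq+p+q$ and constants $a_\lambda$, indexed by the partitions $\lambda=(\lambda_1,\ldots,\lambda_l)$ of $\nu$ with $l<\nu$, such that for every $m\ge2$
\begin{equation}\label{eq:bpz}
 \Bigl(\partial_1^\nu+\sum_\lambda a_\lambda\cL_{\lambda_1}\cdots\cL_{\lambda_l}\Bigr)\rho_\beta^{(m)}=0
\end{equation}
off the diagonals. On each component of that region, the derivatives of $\rho_\beta^{(m)}$ span a space of dimension at most $\nu^m$ over $\C(x)$.
\end{theorem}

Thus, for each $m\ge2$, the function $f$ satisfies a nontrivial algebraic differential equation if and only if $\beta$ is rational. Some system of finite rank is to be expected from the formulas of \cite{Ha,Ok}. Theorem~\ref{thm:rational} gives its form and bounds its order, and is proved independently of them.

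A differential system does not provide a kernel, and our last result also covers rational values. Say that a function on $\R^m$ has a \emph{$k$-body formula} if it agrees almost everywhere with a polynomial in finitely many complex-valued functions, each depending on at most $k$ of the coordinates. No regularity or symmetry is required of these functions. The correlations of a determinantal or Pfaffian process have two-body formulas. Hyperdeterminants and hyperpfaffians of a kernel with $k$ arguments have $k$-body formulas.

\begin{theorem}[No kernel]\label{thm:kernel}
Let $\beta>0$ be noninteger and let $k\ge2$. For infinitely many $m$, the function $\rho_\beta^{(m)}$ has no $k$-body formula. If $\beta$ is irrational, this holds for every $m\ge k+2$. In particular, for noninteger $\beta$ the process $\Sine_\beta$ is neither determinantal nor Pfaffian.
\end{theorem}

The proof of Theorem~\ref{thm:main} has three parts. We first expand a correlation function as one point approaches a fused cluster. The terms in which the cluster grows to $M$ particles begin with the exponent $M+hM(M-1)$, up to a fixed shift, and their leading coefficient is a constant times a fused correlation function in one variable fewer. This is the structure predicted by the Coulomb gas formalism \cite{DF}. We then evaluate the constant. Finally, a lemma on lacunary series converts any algebraic relation into a linear relation between the leading coefficients, which permits an induction on the number of variables. Section~\ref{sec:kernel} proves Theorem~\ref{thm:kernel}, using in the rational case the monodromy of the first nonanalytic term. Section~\ref{sec:rational} derives Theorem~\ref{thm:rational} from a degeneracy of the Ward identities for inverse power sums.

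\section{Gibbs inputs and moment bounds}\label{sec:inputs}
In this section $\beta>0$ is arbitrary. Fix $L\ge1$ and let $n$ be the number of points of $\Sine_\beta$ in $\Lambda=[-4L,4L]$. Define
\[
 w(z)=\lim_{R\to\infty}\prod_{\substack{u\in\Sine_\beta\\4L<|u|\le R}}(1-z/u)^\beta\quad(|z|<4L),
 \qquad
 \Theta=1+n+\sup_{|z|\le2L}\Bigl|\frac{w'(z)}{w(z)}\Bigr|.
\]
On $\Lambda^k$ consider the random measure
\[
 \mathrm d\mu_k(y)=\frac1{k!}|\Delta(y)|^\beta\prod_jw(y_j)\dd y,\qquad Z_k=\mu_k(\Lambda^k),
\]
with $\mu_k=0$ for $k<0$. Constants $C$ are deterministic and may depend on $\beta$, $L$, and any other fixed parameters.

\begin{proposition}[Probabilistic inputs]\label{prop:inputs}
Given $n$ and the configuration outside $\Lambda$, the points in $\Lambda$, in random order, have law $\mu_n/Z_n$. Moreover, $\E e^{\delta\Theta^2}<\infty$ for some $\delta>0$.
\end{proposition}
\begin{proof}
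The first assertion is the DLR equation of \cite[Theorem 1.1]{DHLM}. For the second, let $\mathcal N(r)$ count the points in $(0,r]$. By \cite{VV}, it has the law of $\alpha(\infty)/(2\pi)$, where
\[
 \mathrm d\alpha=r\tfrac\beta4e^{-\beta t/4}\dd t+\re\bigl[(e^{-\ii\alpha}-1)\dd B\bigr],\qquad\alpha(0)=0,
\]
and $B$ is a complex Brownian motion. Take $r\ge1$ and $T=(4/\beta)\log r$. Then $\alpha(T)-(r-1)$ is the value of a martingale with quadratic variation at most $4T$. After time $T$ the equation is the one for $r=1$. Comparison with the solutions started from the neighboring multiples of $2\pi$ gives $|\alpha(\infty)-\alpha(T)|\le2\pi(1+\mathcal N')$, where $\mathcal N'$ has the law of $\mathcal N(1)$. By \cite{HV}, $\mathbb P(\mathcal N(1)\ge k)=\exp(-hk^2\log k+O(k^2))$. Hence the discrepancy $X_+(r)=\mathcal N(r)-r/(2\pi)$ has sub-Gaussian norm at most $C\sqrt{\log(2+r)}$. The same holds for the discrepancy $X_-(r)$ of $[-r,0)$.

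Since $w'(z)/w(z)=\beta\lim_R\sum_{4L<|u|\le R}(z-u)^{-1}$, integration by parts gives
\[
 \Theta\le C+C\sum_\pm\Bigl(|X_\pm(4L)|+\int_{4L}^\infty|X_\pm(r)|\,r^{-2}\dd r\Bigr).
\]
The right side has finite sub-Gaussian norm by the triangle inequality.
\end{proof}

On $|z|\le2L$ we have $|\log w|\le C\Theta$. The average of $\log|x-y|$ over $x\in[-L,L]$ is bounded below uniformly in $y$. Jensen's inequality in one variable therefore yields
\begin{equation}\label{eq:Zratio}
 Z_{k-1}\le e^{C\Theta}Z_k,\qquad1\le k\le n.
\end{equation}
Proposition~\ref{prop:inputs} gives, for $x\in[-L,L]^m$,
\begin{equation}\label{eq:dlr}
 G^{(m)}(x)=\E\Bigl[Z_n^{-1}\prod_iw(x_i)\int\prod_{i,j}|x_i-y_j|^\beta\dd\mu_{n-m}(y)\Bigr].
\end{equation}
The quantity in brackets is continuous in $x$ and at most $e^{C\Theta}$, so the identity holds everywhere, including the diagonals.

For $K\ge1$ and $d\ge0$, define on $\Omega_d=\{0<x_1<\cdots<x_d\}$ the \emph{fused correlation function}
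\begin{equation}\label{eq:fused}
 F_K^{(d)}(x)=|\Delta(x)|^\beta\prod_ix_i^{K\beta}\;G^{(K+d)}(\underbrace{0,\ldots,0}_K,x).
\end{equation}
Thus $F_1^{(d)}(x)=\rho_\beta^{(d+1)}(0,x)$, and $F_K^{(0)}$ is a positive constant.

\begin{lemma}[Analyticity]\label{lem:analytic}
The function $F_K^{(d)}$ is real analytic on $\Omega_d$. For each point of $\Omega_{d-1}$ there is $\eta>0$ such that $F_K^{(d)}(\varepsilon,x')$ has a bounded holomorphic extension to $0<|\varepsilon|<\eta$, $|\arg\varepsilon|<\eta$, and $x'$ in the complex $\eta$-neighborhood of that point.
\end{lemma}
\begin{proof}
Fix $x^\circ\in\Omega_d\cap(0,L)^d$, and adjoin the nodes $x_0=x_0^\circ=0$ and $x_{d+1}=x_{d+1}^\circ=L$. Let $\mathcal U$ be the set of $x\in\C^d$ for which all ratios $(x_{i+1}-x_i)/(x_{i+1}^\circ-x_i^\circ)$ are within $\tau<1$ of one. Let $\phi_x$ be the piecewise linear map sending each $x_i^\circ$ to $x_i$ and equal to the identity outside $(0,L)$. Its difference quotients are within $\tau$ of one, and $|\phi_x(y)-y|\le\tau L$.

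For real $x\in\mathcal U$, substitute $y_j\mapsto\phi_x(y_j)$ in the integral for $F_K^{(d)}(x)$ given by \eqref{eq:dlr} and \eqref{eq:fused}. The result is the integrand at $x^\circ$, multiplied by at most $n^2$ powers $\beta$ of difference quotients, at most $n$ derivatives $\phi_x'$, and at most $n$ ratios $w(\phi_x(y))/w(y)$. This multiplier is holomorphic in $x\in\mathcal U$ and bounded by $e^{C\tau\Theta^2}$. For small $\tau$, Proposition~\ref{prop:inputs} gives a holomorphic extension to $\mathcal U$, bounded by $\E e^{C\Theta+C\tau\Theta^2}$. Neither $\tau$ nor this bound depends on $x^\circ$, which proves both assertions.
\end{proof}

We shall separate the particles nearest the origin as follows. Fix an integer $J\ge1$ and $0<r_0\le1$. Call \emph{inner} the $l$ points nearest zero, where $l$ is the minimum of $J$ and the number of points in $(-r_0,r_0)$. Denote the other points by $y'$, and put $r=\min(r_0,\min_j|y_j'|)$. For symmetric $\Psi$,
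\begin{multline}\label{eq:split}
 \int\Psi\dd\mu_k=\sum_{l=0}^J\int\mathrm d\mu_{k-l}(y')\,\mathbf 1_{\{l=J\text{ or }r=r_0\}}\\
 \times\frac1{l!}\int_{(-r,r)^l}\Psi(y,y')\,|\Delta(y)|^\beta\prod_iw(y_i)\prod_{i,j}|y_i-y_j'|^\beta\dd y.
\end{multline}

\section{Fusion of a point with a cluster}\label{sec:fusion}
Put
\begin{equation}\label{eq:eM}
 e_M=M+hM(M-1),\qquad M\ge1.
\end{equation}
For irrational $h$ these numbers are distinct modulo $\Z$.

\begin{proposition}[Fusion expansion]\label{prop:fusion}
Let $\beta$ be irrational and $K,d\ge1$. There are real analytic functions $A_{M,k}$ on $\Omega_{d-1}$ such that, as $\varepsilon\downarrow0$,
\begin{equation}\label{eq:expansion}
 \varepsilon^{e_K+1}F_K^{(d)}(\varepsilon,x')\sim\sum_{M>K}\sum_{k\ge0}A_{M,k}(x')\,\varepsilon^{e_M+k}.
\end{equation}
The expansion is locally uniform in $x'=(x_2,\ldots,x_d)$ and may be differentiated any number of times in $\varepsilon$ and $x'$. Moreover,
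\begin{equation}\label{eq:leading}
 A_{M,0}=c_{K,M}\,F_M^{(d-1)},
\end{equation}
where $c_{K,M}=c_{M-K}(K\beta,h)$ is the constant defined in \eqref{eq:cdef} below.
\end{proposition}

For $g(t)=\sum_kg_kt^k$ bounded and holomorphic in the unit disc, set
\[
 T_\lambda g=\sum_{k\ge0}\frac{2^{-\lambda-k}g_k}{\lambda+k}+\int_{1/2}^1t^{\lambda-1}g(t)\dd t.
\]
This continues $\int_0^1t^{\lambda-1}g\dd t$ meromorphically. The poles are simple and lie in $\Z_{\le0}$, and the residue at $0$ is $g(0)$. In any vertical strip, at a fixed distance from $\Z_{\le0}$, we have $|T_\lambda g|\le C\sup|g|$. For a vector $\lambda$, we write $T_\lambda$ for the functional obtained by applying $T_{\lambda_i}$ in the $i$th variable.

\begin{proof}[Proof of Proposition~\ref{prop:fusion}]
Let $x'$ vary in a small real neighborhood of a given point. Take $L$ large and $r_0$ smaller than $x_2$ and than the number $\eta$ of Lemma~\ref{lem:analytic}. Write
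\[
 a=K\beta,\qquad D_j=j(a+1)+hj(j-1)=e_{K+j}-e_K.
\]
For $\re s<1$ let $\cM(s)=\int_0^{r_0}\varepsilon^{-s}F_K^{(d)}(\varepsilon,x')\dd\varepsilon$. Counting $\varepsilon$ among the integrated particles turns it into an inverse moment:
\begin{multline}\label{eq:mellin}
 \cM(s)=\E\Bigl[Z_n^{-1}|\Delta(x')|^\beta\prod_{i\ge2}x_i^aw(x_i)\\
 \times\int\Bigl(\sum_{0<y_b<r_0}y_b^{-s}\Bigr)\prod_j\Bigl(|y_j|^a\prod_{i\ge2}|x_i-y_j|^\beta\Bigr)\dd\mu_{n-K-d+1}(y)\Bigr].
\end{multline}

\emph{Continuation.} Apply \eqref{eq:split} and let $0<\re s<D_J$. Each inner particle has weight $|y|^aV(y)$, where
\[
 V(y)=w(y)\prod_{i\ge2}|x_i-y|^\beta\prod_j|y_j'-y|^\beta.
\]
This function extends holomorphically to $|y|<r$, with $|V|\le e^{C\Theta}$. The marked particle $y_b$ can be one of the $y'$ only when $l=J$. In that case the inner integral is at most $e^{C\Theta}r^{D_J}$ and $|y_b^{-s}|\le r^{-\re s}$. By \eqref{eq:Zratio}, these terms contribute a bounded holomorphic function of $s$.

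For the remaining terms we use Hepp's sectors \cite{Hepp}. Order the inner particles by increasing modulus and write $y_i=\sigma_irt_it_{i+1}\cdots t_l$, with $\sigma_i=\pm1$ and $t\in(0,1)^l$. The sector in which the marked particle has rank $b$, so that $\sigma_b=1$, contributes
\begin{equation}\label{eq:sector}
 r^{D_l-s}\,T_\lambda\Bigl[\prod_{i<i'\le l}(1-\sigma_i\sigma_{i'}t_i\cdots t_{i'-1})^\beta\prod_{i\le l}V(\sigma_irt_i\cdots t_l)\Bigr],
 \qquad\lambda_i=D_i-s\mathbf 1_{\{i\ge b\}}.
\end{equation}
The function in brackets is holomorphic in the unit polydisc and bounded by $e^{C\Theta}$. The prefactor is bounded, since either $l=J$ or $r=r_0$. We may therefore integrate over $y'$ and take expectations, again by \eqref{eq:Zratio}. As $J$ is arbitrary, $\cM$ is meromorphic in $\re s>0$, with poles among the points $D_j+k$, $j\ge1$, $k\ge0$. They are simple because the $D_j$ are distinct modulo $\Z$. Away from the poles, $\cM$ is bounded in vertical strips, uniformly in $x'$.

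\emph{Residues.} Take $J>j$. The pole at $s=D_j$ comes from sectors with $b\le j\le l$, and minus the residue is obtained by setting $t_j=0$. The bracket in \eqref{eq:sector} then splits into a function of $t_1,\ldots,t_{j-1}$, the factor $V(0)^j$, and a function of $t_{j+1},\ldots,t_l$. Summing the first part gives
\begin{equation}\label{eq:cdef}
 c_j(a,h)=\sum_{b=1}^j\ \sum_{\substack{\sigma\in\{\pm1\}^j\\\sigma_b=1}}
 T_\lambda\Bigl[\prod_{i<i'\le j}(1-\sigma_i\sigma_{i'}t_i\cdots t_{i'-1})^{2h}\Bigr],
\end{equation}
where now $\lambda_i=D_i-D_j\mathbf 1_{\{i\ge b\}}$ for $1\le i<j$. The exponents in the last part are $D_i-D_j=e_{K+i}-e_{K+j}>0$. With the prefactor $r^{D_l-D_j}$, it is the sector integral of $l-j$ inner particles with weight $|y|^{a+j\beta}V(y)$. The factor $V(0)^j$ changes $a$ into $a+j\beta$ for the points $x'$ and $y'$. The sum over $l$ is thus the splitting \eqref{eq:split} of $F_{K+j}^{(d-1)}(x')$, with $J-j$ in place of $J$. Hence the residue is $-c_j(a,h)F_{K+j}^{(d-1)}(x')$.

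\emph{Inversion.} For $0<\varepsilon<r_0$ put
\[
 \Phi(\varepsilon,x')=\varepsilon\int_0^1F_K^{(d)}(\varepsilon u,x')\log\frac1u\dd u
 =\frac1{2\pi\ii}\int_{\re s=1/2}\cM(s)\,\frac{\varepsilon^s}{s^2}\dd s.
\]
List the points $D_j+k$ as $s_1<s_2<\cdots$, and let $-A_i(x')$ be the residue of $\cM$ at $s_i$. Moving the contour to a line $\re s=B$ without poles gives
\begin{equation}\label{eq:Phi}
 \Phi(\varepsilon,x')=\sum_{s_i<B}s_i^{-2}A_i(x')\varepsilon^{s_i}+O(\varepsilon^B)
\end{equation}
for real $\varepsilon$ and $x'$. By Lemma~\ref{lem:analytic}, $\Phi$ is bounded and holomorphic on polydiscs of fixed radius in the variables $(\log\varepsilon,x')$.

We use the two-constants theorem, one variable at a time, in the following form. If holomorphic functions are $O(\varepsilon^{-B'})$ on a polydisc with real center and $O(\varepsilon^B)$ at its real points, where $B>0$, then they are $O(\varepsilon^{B/2})$ on a smaller concentric polydisc of radius independent of $\varepsilon$. Suppose that $A_1,\ldots,A_{i-1}$ are analytic, and put
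$g_\varepsilon=\varepsilon^{-s_i}(\Phi-\sum_{i'<i}s_{i'}^{-2}A_{i'}\varepsilon^{s_{i'}})$.
Applied to $g_\varepsilon-g_{\varepsilon/2}$, the estimate shows that $g_{2^{-k}}$ converges uniformly on a complex neighborhood of the given point. So $A_i$ is analytic. Applied to the remainder in \eqref{eq:Phi} and combined with Cauchy's inequality, it shows that every derivative of that remainder in $(\log\varepsilon,x')$ is $O(\varepsilon^{B/2})$. Since $B$ is arbitrarily large and $(\varepsilon\partial_\varepsilon)^2\Phi=\varepsilon F_K^{(d)}$, the expansion \eqref{eq:expansion} follows. Its coefficients are unique, so the local definitions agree on $\Omega_{d-1}$.
\end{proof}

\section{The fusion constants}\label{sec:constants}
The constant \eqref{eq:cdef} is the finite part of a divergent integral, so positivity says nothing about it. We evaluate it by continuation to negative $h$.

\begin{proposition}\label{prop:constant}
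Let $D=j(a+1)+hj(j-1)$. As meromorphic functions of $a\in\C$ and $\re h>-1/(2j)$,
\begin{multline}\label{eq:cvalue}
 c_j(a,h)=-\frac{D\sin(\pi D/2)}{\pi\,j!\,\prod_{l=1}^{j-1}\Gamma(-lh)}\,
 \prod_{l=0}^{j-1}2\cos\frac{\pi(a+1+2lh)}2\\
 \times\prod_{l=0}^{j-1}\frac{\Gamma(a+1+lh)\,\Gamma(-a-1-(j-1+l)h)\,\Gamma(1+(l+1)h)}{\Gamma(1+h)}.
\end{multline}
In particular, $c_{K,M}\ne0$ for irrational $\beta$ and all $M>K\ge1$.
\end{proposition}
\begin{proof}
In \eqref{eq:cdef}, write the series part of each $T_{\lambda_i}$ as a Cauchy integral over $|t_i|=3/4$. A factor containing such a variable is locally bounded and entire in $h$. Any other factor has base between $1-t_i$ and $2$, where $t_i$ is its first variable, and fewer than $j$ factors have the same first variable. Thus $c_j$ is meromorphic in the stated domain, and regular where no $\lambda_i$ lies in $\Z_{\le0}$. It suffices to prove \eqref{eq:cvalue} for
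\[
 -\frac1{2j}<h<0,\qquad a+1=|h|(j-1+\theta),\qquad0<\theta<1.
\]
Then $D=|h|j\theta\in(0,1)$, and $D_i-D_j=|h|(j-i)(i-\theta)>0$ for $1\le i<j$. All sector integrals converge, and they add up to
\[
 c_j=\frac1{(j-1)!}\int_{\R^{j-1}}|\Delta(1,y)|^{2h}\prod_i|y_i|^a\dd y.
\]
By homogeneity and reflection, the following integral converges absolutely and equals
\begin{equation}\label{eq:resolvent}
 \frac1{j!}\int_{\R^j}\sum_i\frac1{1+\ii y_i}\,|\Delta(y)|^{2h}\prod_i|y_i|^a\dd y
 =c_j\int_\R\frac{|y|^{D-1}}{1+y^2}\dd y=\frac{\pi c_j}{\sin(\pi D/2)}.
\end{equation}

Fix the signs $\sigma_i$ of the variables. Substitute $y_i=ur_i$ for the positive ones and $y_i=-vr_i$ for the negative ones, with $r_i>0$. The resulting integral is holomorphic for $\re u,\re v>0$ and constant for $u,v>0$, hence constant. Put $u=e^{-\ii\varphi}$ and $v=e^{\ii\varphi}$, and let $\varphi\uparrow\pi/2$. Dominated convergence applies, because $h<0$, $|ur+vr'|\ge|r-r'|$, and $|1+\ii y_i|\ge(1+r_i)/2$. In the limit, each variable carries the phase $e^{-\ii\pi\sigma_i(a+1)/2}$. Each pair carries the phase $e^{-\ii\pi h\sigma}$, where $\sigma$ is the sign of its member of larger modulus. Summing over the signs, we find that \eqref{eq:resolvent} equals $Y(0)\prod_{l=0}^{j-1}2\cos(\pi(a+1+2lh)/2)$, where
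\[
 Y(\gamma)=\frac1{j!}\int_{\R_+^j}\sum_i\frac1{1+r_i}\,|\Delta(r)|^{2h}\prod_ir_i^a(1+r_i)^\gamma\dd r.
\]

This function is holomorphic for $\re\gamma<0$ and continuous as $\gamma\uparrow0$. Let $Y_0(\gamma)$ be the same integral without the sum. For sufficiently negative $\gamma$, Selberg's formula \cite[Chapter 4]{For} gives
\[
 Y_0(\gamma)=\frac1{j!}\prod_{l=0}^{j-1}
 \frac{\Gamma(a+1+lh)\,\Gamma(-\gamma-a-1-(j-1+l)h)\,\Gamma(1+(l+1)h)}{\Gamma(-\gamma-lh)\,\Gamma(1+h)}.
\]
Replacing $1+r_i$ by $x+r_i$ multiplies $Y_0$ by $x^{D+j\gamma}$. Differentiating at $x=1$ gives $\gamma Y(\gamma)=(D+j\gamma)Y_0(\gamma)$. Continue this identity in $\gamma$ and use $\gamma\Gamma(-\gamma)\to-1$ as $\gamma\to0$. This proves \eqref{eq:cvalue}. For $a=2Kh$ and irrational $h>0$, every factor in it is finite and nonzero.
\end{proof}

\begin{lemma}\label{lem:sequences}
Let $\beta$ be irrational. No nontrivial finite linear combination of the sequences $M\mapsto e_M^{\,b}\,c_{K,M}$, with $K\ge1$ and integers $b\ge0$, vanishes for all large $M$.
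\end{lemma}
\begin{proof}
For fixed $K$, formula \eqref{eq:cvalue} gives, as $M\to\infty$,
\[
 \Bigl|\frac{c_{K+1,M}}{c_{K,M}}\Bigr|\asymp
 M\,\Bigl|\frac{\sin\frac\pi2(e_M-e_{K+1})}{\sin\frac\pi2(e_M-e_K)}\Bigr|\,
 \frac{\Gamma(1+(M+K)h)}{\Gamma(1+(M-K)h)}\,
 \Bigl|\frac{\Gamma(-(M-K-1)h)}{\Gamma(-1-(M+K-1)h)}\Bigr|.
\]
The reflection formula in the last ratio introduces the factors $\sin\pi h(M\pm K-1)$. Each sine is evaluated at $\pi$ times a polynomial in $M$ with irrational leading coefficient. By Weyl's equidistribution theorem, there is an infinite set of $M$ on which the sines belonging to finitely many $K$ all stay away from zero. On this set, Stirling's formula shows that the ratio is of order $M^{2+4Kh}=M^{2(e_{K+1}-e_K)}$. Therefore
\[
 |e_M^{\,b}\,c_{K,M}/c_{1,M}|\asymp M^{2(b+e_K-1)}.
\]
Distinct pairs $(K,b)$ give distinct exponents, so one term of any nontrivial combination dominates.
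\end{proof}

\section{Proof of the independence theorem}\label{sec:proof}
Gap arguments for algebraic differential equations are classical; see \cite{Os,LR}. Quadratic gaps in one variable are not enough, as theta functions show. The next lemma uses the convex position of the pairs $(M,M(M-1))$ in the plane.

\begin{lemma}[Lacunary series]\label{lem:lacunary}
Let $R$ be an integral domain of characteristic zero, and let
\[
 f_i=\sum_{M\ge1}y^{M(M-1)}x^Mf_{i,M}(x),\qquad f_{i,M}\in R[[x]],\quad1\le i\le N.
\]
If $f_1,\ldots,f_N$ are algebraically dependent over $R[x,y]$, then there are $u_1,\ldots,u_N\in R$, not all zero, with $\sum_iu_if_{i,M}(0)=0$ for all large $M$.
\end{lemma}
\begin{proof}
Choose a relation $P(f)=0$, with $P\ne0$ of least total degree in the $f_i$. Let $P_i$ be its partial derivatives. By minimality, the series $P_i(f)$ are not all zero. Let $y^s$ be the lowest power of $y$ occurring in any of them, and $x^t$ the lowest power of $x$ occurring in their coefficients of $y^s$. Put $u_i=[x^ty^s]P_i(f)$.

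Write $Q(M)=M(M-1)$, and let $f^{<M}$ be the sum of the terms with index less than $M$. If $Q(M)>s$, Taylor's formula for $P$ at $f^{<M}$ gives
\begin{equation}\label{eq:gap}
 0=[y^{Q(M)+s}]P(f^{<M})+x^M\sum_if_{i,M}(x)\,[y^s]P_i(f).
\end{equation}
In the second term, the coefficient of $x^{M+t}$ is $\sum_iu_if_{i,M}(0)$.

We show that the first term does not contain $x^{M+t}$. A contribution would come from a product of terms with indices $M_1,M_2,\ldots\le M-1$ satisfying
\[
 \sum_lM_l\le M+t,\qquad\sum_lQ(M_l)\ge Q(M)-\deg_yP.
\]
For $M\ge t+2$, the first condition and the convexity of $Q$ imply
\[
 \sum_lQ(M_l)\le Q(M-1)+Q(t+1)=Q(M)-2(M-1)+Q(t+1).
\]
For large $M$ this contradicts the second condition. The lemma now follows from \eqref{eq:gap}.
\end{proof}

The induction requires all cluster sizes at once, so we prove more than Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:fused}
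Let $\beta$ be irrational and $d\ge1$. The functions $\partial^\gamma F_K^{(d)}$ on $\Omega_d$, with $K\ge1$ and $\gamma\in\Z_{\ge0}^d$, are algebraically independent over $\C(x_1,\ldots,x_d)$.
\end{theorem}
\begin{proof}
Let $R$ be the ring of complex-valued real analytic functions on $\Omega_{d-1}$, with $R=\C$ if $d=1$. It is an integral domain. Suppose that the theorem fails for $d$ and, if $d\ge2$, holds for $d-1$. Consider the functions
\begin{equation}\label{eq:family}
 (x_1\partial_1)^b\,\partial_{x'}^\gamma\bigl(x_1^{e_K+1}F_K^{(d)}\bigr).
\end{equation}
They are obtained from the derivatives of the $F_K^{(d)}$ by an invertible triangular substitution over $\C[x_1^{\pm1},x_1^{\pm h}]$. Thus finitely many of them satisfy a nontrivial polynomial relation over $R[x_1,x_1^h]$.

As $h$ is irrational, distinct monomials in $x=x_1$ and $y=x_1^h$ are distinct powers of $x_1$. By Proposition~\ref{prop:fusion}, the relation therefore passes to the asymptotic series of \eqref{eq:family}, regarded as elements of $R[[x,y]]$. These series have the form required in Lemma~\ref{lem:lacunary}, with leading coefficients $e_M^{\,b}c_{K,M}\partial^\gamma F_M^{(d-1)}$. Enumerate the sequences $e_M^{\,b}c_{K,M}$ that occur as $g_1(M),\ldots,g_N(M)$. We obtain finitely many $u_{i,\gamma}\in R$, not all zero, such that
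\begin{equation}\label{eq:linear}
 \sum_{i,\gamma}u_{i,\gamma}\,g_i(M)\,\partial^\gamma F_M^{(d-1)}=0\qquad\text{for all large }M.
\end{equation}

If $d=1$, divide by $F_M^{(0)}>0$. The result contradicts Lemma~\ref{lem:sequences}.

If $d\ge2$, Lemma~\ref{lem:sequences} allows us to choose, for each $\gamma$ in \eqref{eq:linear}, a set $E_\gamma$ of $N$ large integers with $\det(g_i(M))_{i\le N,\,M\in E_\gamma}\ne0$, and to take these sets disjoint. Form the square matrix with rows indexed by $M\in\bigcup_\gamma E_\gamma$, columns indexed by $(i,\gamma)$, and entries $g_i(M)X_{M,\gamma}$. Its determinant is a nonzero polynomial in the indeterminates $X_{M,\gamma}$, since the choice $X_{M,\gamma}=\mathbf 1_{\{M\in E_\gamma\}}$ makes the matrix block diagonal and invertible. By the induction hypothesis, the determinant is still nonzero in $R$ when $X_{M,\gamma}=\partial^\gamma F_M^{(d-1)}$. Then \eqref{eq:linear} forces every $u_{i,\gamma}$ to vanish, a contradiction.
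\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By symmetry and translation invariance, on each component of its region $f$ is $F_1^{(m-1)}$ composed with an invertible linear map. By Lemma~\ref{lem:analytic}, a relation on an open set extends to a whole component. Now apply Theorem~\ref{thm:fused}.
\end{proof}

\section{Kernel formulas}\label{sec:kernel}
We first turn a $k$-body formula into an identity that does not mention the kernels. Let a continuous function $g$ on $\R^m$ have such a formula, with $N$ constituent functions. Consider a grid with $r_i\le r$ values of the $i$th coordinate. For almost every grid, the $r_1\cdots r_m$ values of $g$ are fixed polynomials in at most $Nr^k$ values of the constituents. If $r_1\cdots r_m>Nr^k$, these polynomials are algebraically dependent. So there is a polynomial $Q\ne0$, with constant coefficients, such that
\begin{equation}\label{eq:grid}
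 Q(\text{values of $g$ on the grid})=0
\end{equation}
for almost every grid. By continuity this holds for every grid.

\subsection{Irrational values}
Suppose that $m\ge k+2$ and $g=\rho_\beta^{(m)}$ has a $k$-body formula. Take $r_1=1$ and $r_2=\cdots=r_m=r>N$. Let the first coordinate be $0$, and let the others run over $x_i,x_i+t,\ldots,x_i+(r-1)t$. The grid values are invertible linear functions of the divided differences of $f$ of order less than $r$ in each variable. Hence these divided differences satisfy a relation $Q_t\ne0$, which has the degree of $Q$ and does not depend on $x$. Normalize its coefficient vector to have length one, and let $t\to0$ along a subsequence. The limit is a nonzero polynomial relation between the derivatives of $f$, contrary to Theorem~\ref{thm:main}. This proves Theorem~\ref{thm:kernel} for irrational $\beta$.

\subsection{The first nonanalytic term}
For rational values we return to a full collision. Suppose that $\alpha=m\beta$ is not an integer. Let $I(x)$ be the finite part of $\int_\R\prod_{i=1}^m|y-x_i|^\beta\dd y$, that is, the constant term in the expansion of the integral over $[-R,R]$ as $R\to\infty$. For $\alpha<1$, the next lemma corresponds to the subcritical asymptotics of \cite{Fc}.

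\begin{lemma}\label{lem:first}
If $\alpha=m\beta\notin\Z$, there is a polynomial $H$ such that, for each $x\in[-1,1]^m$,
\[
 G^{(m)}(\varepsilon x)=H(\varepsilon x)+G^{(m+1)}(0)\,I(x)\,\varepsilon^{\alpha+1}+o(\varepsilon^{\alpha+1}),\qquad\varepsilon\downarrow0.
\]
\end{lemma}
\begin{proof}
Write $\prod_i(1-x_it)^\beta=\sum_kb_k(x)t^k$, so that $|b_k|\le2^\alpha$. For $R>1$ and integers $j\ge0$,
\begin{equation}\label{eq:fp}
 \int_{-R}^Ry^j\prod_i|y-x_i|^\beta\dd y
 =I_j(x)+\sum_{k\ge0}\frac{1+(-1)^{j+k}}{\alpha+1+j-k}\,b_k(x)R^{\alpha+1+j-k},
\end{equation}
with $I_j$ independent of $R$ and $I_0=I$. Taking $R=2$ shows that $I_j$ is continuous and $|I_j|\le C2^j$.

Apply \eqref{eq:split} to \eqref{eq:dlr} with $J=r_0=1$. The term $l=0$ is analytic in $\varepsilon x$ near zero. In the term $l=1$, the integrand for fixed $y'$ is
\begin{equation}\label{eq:one}
 A(\varepsilon)\int_{-r}^r\prod_i|y-\varepsilon x_i|^\beta\,V(y)\dd y,
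 \qquad V(y)=w(y)\prod_j|y_j'-y|^\beta,\quad A(\varepsilon)=\prod_iV(\varepsilon x_i).
\end{equation}
Both $A$ and $V$ are bounded by $e^{C\Theta}$ on $[-1,1]$, and they extend holomorphically to the disc of radius $r$ with a bound of the same form. Let $\varepsilon<r/4$. The part of \eqref{eq:one} with $|y|>r/2$ is holomorphic in $\varepsilon$. In the other part, expand $V$ in its Taylor series and use \eqref{eq:fp} with $R=r/(2\varepsilon)$. Then \eqref{eq:one} becomes
\[
 B(\varepsilon)+\varepsilon^{\alpha+1}\bigl(V(0)^{m+1}I(x)+O(e^{C\Theta}\varepsilon/r)\bigr).
\]
Here $B$ is holomorphic and bounded by $e^{C\Theta}r^{\alpha+1}$ in $|\varepsilon|<r/4$. Its $k$th Taylor coefficient is a homogeneous polynomial of degree $k$ in $x$, bounded by $4^ke^{C\Theta}r^{\alpha+1-k}$.

Subtract from \eqref{eq:one} the Taylor terms of $B$ with $k<\alpha+1$, and divide by $\varepsilon^{\alpha+1}$. The quotient tends to $V(0)^{m+1}I(x)$. It is bounded by $e^{C\Theta}$ for all $\varepsilon\le1$: for $\varepsilon<r/8$ by the last display, and for $\varepsilon\ge r/8$ by estimating \eqref{eq:one} and each subtracted term separately. By \eqref{eq:Zratio}, dominated convergence applies. Finally, $\E[Z_n^{-1}\int V(0)^{m+1}\dd\mu_{n-m-1}]=G^{(m+1)}(0)$.
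\end{proof}

\subsection{Rational values}
Let $\beta$ have denominator $\ell\ge2$ in lowest terms. Take any large $m>k$ with $m\equiv2\pmod{2\ell}$ if $\ell\ge3$, and with $m\equiv3\pmod4$ if $\ell=2$. Then $\alpha=m\beta\notin\Z$ and $a=(m-1)\beta\notin2\Z$. Adding three Euler integrals gives
\begin{equation}\label{eq:euler}
 I(0,\ldots,0,1)=-\frac{2\sin(\pi a/2)\sin(\pi\beta/2)}{\cos(\pi\alpha/2)}\,
 \frac{\Gamma(a+1)\Gamma(\beta+1)}{\Gamma(\alpha+2)}\ne0.
\end{equation}
Since $I$ is continuous and symmetric, it does not vanish identically for any ordering of its arguments.

The finite-part integrals of $\prod_i(y-x_i)^\beta$ along $\R+\ii0$ and $\R-\ii0$ are both zero. Because $\sin\pi\alpha\ne0$, these two relations express the integrals over the unbounded intervals through the $m-1$ integrals between consecutive points. Thus $I$ is a constant linear combination of the latter. Their monodromy is the reduced Burau representation at $e^{2\pi\ii\beta}$, up to duality and a scalar character; see \cite{McM}. For $\ell\nmid m$ and $m$ large, the Zariski closure of its image, up to scalars, is $\mathsf H=\mathrm{Sp}_{m-1}(\C)$ if $\ell=2$ and $\mathsf H=\mathrm{SL}_{m-1}(\C)$ if $\ell\ge3$. This follows by Borel density from the arithmeticity of the image, proved in \cite{AC} for $\ell=2$ and in \cite{Ven} for $\ell\ge3$, $m>2\ell$. As $\mathsf H$ is connected, the same is true for the pure braid group.

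\begin{lemma}\label{lem:periods}
For such $m$ and any $n'\ge m$, the functions $I(x_S)$, where $S$ runs over the $m$-element subsets of $\{1,\ldots,n'\}$, are algebraically independent over $\C(x)$ on $\{x_1<\cdots<x_{n'}\}$.
\end{lemma}
\begin{proof}
The pure braid group on $n'$ strands acts by analytic continuation. Its action on the branches of $I(x_S)$ factors through the surjection that forgets the strands outside $S$. Fix $S=\{s_1,\ldots,s_m\}$. For $2\le j\le m$, let $\mathsf N_j$ be the normal closure of the standard generator that links the strands $s_1$ and $s_j$. Put
\[
 \mathsf B=[\cdots[[\mathsf N_2,\mathsf N_3],\mathsf N_4],\ldots,\mathsf N_m]\subset\bigcap_j\mathsf N_j.
\]
Any other $m$-element set $S'$ misses a point of $S$, so some $\mathsf N_j$ fixes $I(x_{S'})$. Hence $\mathsf B$ fixes all these functions.

In the representation attached to $S$, each of the generators is a nontrivial pseudoreflection up to a scalar, because $e^{2\pi\ii\beta}\ne1$. It is therefore not scalar. Its commutators with $\mathsf H$ generate a nontrivial connected normal subgroup of $\mathsf H$, which must be $\mathsf H$. So the closure of the image of each $\mathsf N_j$ contains $\mathsf H$. As $[\mathsf H,\mathsf H]=\mathsf H$, the closure of the image of $\mathsf B$ contains it too.

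The group $\mathsf H$ is connected and acts irreducibly, so the nonzero function $I(x_S)$ has infinitely many branches under $\mathsf B$. It cannot be a root of a nonzero polynomial whose coefficients are fixed by $\mathsf B$. Thus each $I(x_S)$ is transcendental over the field generated by $x$ and the other $I(x_{S'})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel} for rational $\beta$]
Suppose that $\rho_\beta^{(m)}$ has a $k$-body formula, with $m$ as above. By \eqref{eq:G}, so does $G^{(m)}$. Apply \eqref{eq:grid} with all $r_i=r$ large. This gives $Q\bigl((G^{(m)}(\varepsilon x_S))_S\bigr)=0$ for all $\varepsilon$ and all $x\in[-1,1]^{rm}$, where $S$ runs over the $r^m$ points of the grid. The polynomial
\[
 Q_\varepsilon(x,X)=Q\bigl((H(\varepsilon x_S)+\varepsilon^{\alpha+1}X_S)_S\bigr)
\]
is nonzero and has degree bounded independently of $\varepsilon$. Normalize it and pass to a subsequential limit $Q_0\ne0$ as $\varepsilon\downarrow0$. By Lemma~\ref{lem:first}, $Q_0$ vanishes at $X_S=G^{(m+1)}(0)I(x_S)$ for all such $x$. Since $G^{(m+1)}(0)>0$, this contradicts Lemma~\ref{lem:periods}.
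\end{proof}

\section{Degenerate Ward identities at rational beta}\label{sec:rational}
In \cite{F4}, Ward identities are solved for moments of inverse power sums. Here we use a degree in which the analogous system is singular. Equation \eqref{eq:bpz} is a null-vector equation in the sense of \cite{BPZ}, and the circular integral below is a screening integral as in \cite{TK}.

Let $\cS=\C[S_1,S_2,\ldots]$ be graded by $\deg S_k=k$. For $k\ge1$ define
\begin{equation}\label{eq:W}
 W_k=h\sum_{l=1}^{k-1}S_lS_{k-l}+(k-1)(1-h)S_k+\sum_{l\ge1}l\,S_{k+l}\frac{\partial}{\partial S_l},
\end{equation}
and write $W_\lambda=W_{\lambda_1}\cdots W_{\lambda_l}$ for a partition $\lambda$. Let $\mathcal V$ be the span of $1$ and of the $W_\lambda1$ with all parts at least two.

\begin{lemma}\label{lem:null}
If $h=p/q$, there are $1\le\nu\le pq+p+q$ and constants $a_\lambda$, indexed as in Theorem~\ref{thm:rational}, such that
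$(W_1^\nu+\sum_\lambda a_\lambda W_\lambda)S_1\in\mathcal V$.
\end{lemma}
\begin{proof}
We use two standard facts from \cite[Chapters 4 and 5]{IK}. First, the $W_k$ are the generators $L_{-k}$ of the Fock representation of the Virasoro algebra with central charge $1-6(1-h)^2/h$, in which $L_0$ is the degree. Second, in a Verma module every nonzero singular vector of level $\nu$ has a nonzero coefficient of $L_{-1}^\nu$.

Since $W_11=0$, the space $\mathcal V$ is the submodule generated by $1$. The class of $S_1$ in $\cS/\mathcal V$ is a highest weight vector of weight one. It defines a homomorphism $\iota$ from the Verma module of weight one to $\cS/\mathcal V$.

The part of $W_\lambda1$ with the most factors is $\prod_i\bigl(h\sum_lS_lS_{\lambda_i-l}\bigr)$. The quadratic forms $\sum_lS_lS_{k-l}$, $k\ge2$, are algebraically independent, since each involves a new variable $S_{k-1}$. So the vectors spanning $\mathcal V$ are linearly independent. If $\mathsf p$ denotes the partition function, $\cS/\mathcal V$ therefore has dimension $\mathsf p(s-1)$ in degree $s$. This is also the dimension of level $s-1$ of the Verma module.

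For $F\in\cS$, substitute $S_k=\sum_{i=1}^{q+1}u_i^k$ with $u_i=e^{\ii\theta_i}$, and put
\[
 \chi(F)=\int_{[0,2\pi]^{q+1}}F\,\prod_iu_i^{-p-1}\,|\Delta(u)|^{2h}\dd\theta.
\]
Multiply the integrand by $u_i^k$, differentiate in $\theta_i$, sum over $i$, and integrate. We have
\[
 \sum_{i<j}\frac{(u_i^k-u_j^k)(u_i+u_j)}{u_i-u_j}=(q+1-k)S_k+\sum_{l=1}^{k-1}S_lS_{k-l}
\]
and $k-p-1+h(q+1-k)=(k-1)(1-h)$. Hence $\chi(W_kF)=0$ for all $k\ge1$. On the other hand, $\chi$ is nonzero in degree $s=(p+1)(q+1)$, because $\prod_iu_i^{p+1}$ is a polynomial in the power sums. Thus $\iota$ is not surjective in this degree, and so it is not injective at level $s-1=pq+p+q$. A nonzero element of least level in its kernel is a singular vector. The second fact completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rational}]
Let $\rho_N^{(m)}$ be the correlation functions of the probability density $P_N$ on $\R^N$ proportional to
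\[
 |\Delta(y)|^\beta\exp\Bigl(-h\kappa\sum_jy_j^2\Bigr),\qquad\kappa=\frac1{8N}.
\]
These point processes converge to $\Sine_\beta$ \cite{VV}. The local law \cite[Theorem 1.1]{BMP} bounds every moment of the number of points in a fixed interval, uniformly in $N$. Therefore $\rho_N^{(m)}\to\rho_\beta^{(m)}$ in the sense of distributions.

For $z\notin\R$, substitute
\[
 S_k=\sum_{j=1}^N(y_j-z)^{-k}+\kappa z\,\delta_{k1}+\kappa\,\delta_{k2}.
\]
For $F\in\cS$, fix $m-1$ particles at $x'=(x_2,\ldots,x_m)$, and let $\langle F\rangle(z,x')$ be the integral of $FP_N$ over the others, multiplied by $N!/(N-m+1)!$. Then $\langle W_1F\rangle=\partial_z\langle F\rangle$.

For $k\ge2$ put $v(y)=(y-z)^{1-k}$, so that
\[
 \frac{v(y)-v(y')}{y-y'}=-\sum_{l=1}^{k-1}(y-z)^{-l}(y'-z)^{l-k}.
\]
Direct differentiation gives
$\sum_{j=1}^N\partial_{y_j}\bigl(v(y_j)FP_N\bigr)=(\omega_kF-W_kF)P_N$, where
\[
 \omega_2=-2h\kappa N+(1-h)\kappa+h\kappa^2z^2,\qquad\omega_3=2h\kappa^2z,\qquad\omega_4=h\kappa^2,
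\]
and $\omega_k=0$ for $k\ge5$. The gradient of $P_N$ is integrable for every $\beta>0$, so we may integrate over the free particles. In the sense of distributions in $x'$,
\begin{equation}\label{eq:ward}
 \langle W_kF\rangle=-\sum_{i=2}^m\partial_i\bigl((x_i-z)^{1-k}\langle F\rangle\bigr)+\omega_k\langle F\rangle.
\end{equation}

Apply these identities repeatedly to the relation of Lemma~\ref{lem:null}. We obtain $\mathcal D_N\langle S_1\rangle=\mathcal D_N'\langle1\rangle$, for differential operators whose coefficients are polynomials in $z$ and the $(x_i-z)^{-1}$. Here $\langle1\rangle=\rho_N^{(m-1)}(x')$ and
\[
 \langle S_1\rangle=\int_\R\frac{\rho_N^{(m)}(y,x')}{y-z}\dd y+\Bigl(\kappa z+\sum_{i\ge2}\frac1{x_i-z}\Bigr)\langle1\rangle.
\]
Take the difference of the distributional boundary values at $z=x_1\pm\ii0$, away from the diagonals. Only the Cauchy transform has a jump, and the jump is $2\pi\ii\rho_N^{(m)}(x_1,x')$. Thus $\mathcal D_N\rho_N^{(m)}=0$, with $z$ replaced by $x_1$.

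As $N\to\infty$, we have $\omega_k\to-\frac\beta8\delta_{k2}$ locally uniformly with all derivatives. This gives \eqref{eq:bpz} in the sense of distributions, and classically by Lemma~\ref{lem:analytic}. By symmetry there is such an equation in each variable, expressing $\partial_i^\nu\rho_\beta^{(m)}$ through derivatives of total order less than $\nu$. Induction on the total order shows that the derivatives of order less than $\nu$ in each variable span all the others.
\end{proof}

\section{Classical checks}
For $K=1$ and $M=3$, formula \eqref{eq:cvalue} reduces to
\[
 c_{1,3}=\frac{\Gamma(1+\beta)^2}{\Gamma(2+2\beta)}\,(1-\sec\pi\beta).
\]
This agrees with \eqref{eq:euler} at $m=2$, and it is the factor appearing in the subcritical two-point correction of \cite[Corollary 1.2]{Fc}.

For even $\beta$, the bound in Theorem~\ref{thm:rational} is $\beta+1$, the order found in \cite{For21}. At $\beta=2$ the singular vector is $L_{-1}^3-4L_{-2}L_{-1}+2L_{-3}$, and the equation for $\rho(x)=\rho_2^{(2)}(0,x)$ reads
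\[
 \rho'''+\frac4x\rho''+\Bigl(1-\frac2{x^2}\Bigr)\rho'-\frac4{x^3}\rho=0.
\]
Its power series solution beginning with $x^2$ is $x^2(1-\frac{x^2}{30}+\frac{x^4}{1680}-\cdots)$. These are the coefficients given by the sine kernel and by the fourth-order formula of \cite{F4}.

\section{Further questions}
Theorem~\ref{thm:kernel} leaves open the integers $\beta\notin\{1,2,4\}$. The integrals of Section~\ref{sec:kernel} have polynomial integrands on each interval at these values, so the monodromy argument gives nothing. Hyperpfaffian formulas are known for partition functions at square integer $\beta$ \cite{Sin}, but they do not by themselves give kernels with a bounded number of arguments for the bulk correlations. The classical values are exactly those for which both $\beta$ and $4/\beta$ are integers, which suggests looking for a second obstruction at the dual exponent $4/\beta$.

The fusion argument uses the process mainly through the Gibbs property and the moment bound of Proposition~\ref{prop:inputs}. It should therefore apply to the soft and hard edge limits once the corresponding inputs are available. We have not carried this out.

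\end{document}
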